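# David Poole's Specificity Can Be Cyclic: A Short Proof of Non-Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013, Wirth and Stolzenburg showed that Poole's specificity relation on arguments is not transitive. Their theorem covers three versions of the relation and their strict parts, even for non-contradictory specifications and minimal arguments. We give a shorter proof of the full theorem. It uses four atoms, one fact, no general rules and no conjunctions. By symmetry, only two comparisons have to be checked. The proof also shows more: being properly more specific can run in a cycle of length three. Moreover, no specification with fewer than four derivable literals can establish the full theorem.

## 1 Introduction

When default rules support competing conclusions, a common policy is to follow the more specific argument. Poole [1985] proposed a semantical definition of "more specific". It was adapted to defeasible argumentation in [Simari & Loui, 1992] and studied for logic programs in [Stolzenburg et al., 2003].

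One expects such a relation to be transitive. Wirth and Stolzenburg [2013, Theorem 5.10] proved that it is not, and thereby refuted Lemma 2.23 of [Simari & Loui, 1992]. Their result is also reported in [Wirth & Stolzenburg, 2014; 2015]. Their proof, the simplest earlier one known to us, uses a specification with seven atoms, a general rule and two conjunctive conditions. It determines the relevant minimal activation sets of three differently shaped arguments and verifies five comparisons.

We prove a stronger statement, which turns out to be easier. Our three arguments are rotations of a single chain of two rules. It suffices to show that one of them is properly more specific than its successor. Rotation then closes a cycle, and the cycle refutes all the transitivities at once.

After fixing the notions in §2, we explain the idea in §3. The complete proof is in §4 and depends only on §2. In §5 we consider the size of counterexamples. In §6 we add short proofs of the two remaining theorems of [Wirth & Stolzenburg, 2013], and we conclude with §7.

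## 2 Basic Notions and Notation

The notions of this section are those of [Wirth & Stolzenburg, 2013, §§2, 5.1, 5.2].

### 2.1 Specifications and Arguments

**Definition 2.1 (Literal, Rule, Theory).**
A *literal* is an atom or a negated atom. A *rule* has a literal as its conclusion and a finite, possibly empty conjunction of literals as its condition. Literals are identified with the rules whose condition is empty.

The *theory* $\mathfrak T_R$ of a set $R$ of rules is the least set of literals closed under all instances of rules from $R$. We call $R$ *non-contradictory* if $\mathfrak T_R$ contains no atom together with its negation.

A *specification* $(\Pi^{\rm F},\Pi^{\rm G},\Delta)$ consists of a set $\Pi^{\rm F}$ of literals, called *facts*, a set $\Pi^{\rm G}$ of *general rules*, and a set $\Delta$ of *defeasible rules*. We put $\Pi:=\Pi^{\rm F}\cup\Pi^{\rm G}$ and write defeasible rules with "$\leftarrow$".

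**Definition 2.2 ([Minimal] Argument, Activation).**
Let $\mathcal A$ be a set of ground instances of rules from $\Delta$, and let $L$ be a literal.

- $(\mathcal A,L)$ is an *argument*, with *conclusion* $L$, if $L\in\mathfrak T_{\mathcal A\cup\Pi}$.
- An argument $(\mathcal A,L)$ is *minimal* if no $(\mathcal A',L)$ with $\mathcal A'\subsetneq\mathcal A$ is an argument.
- A set $H$ of literals *activates* $(\mathcal A,L)$ if $L\in\mathfrak T_{H\cup\mathcal A\cup\Pi^{\rm G}}$.

Wirth and Stolzenburg call such an $H$ a *simplified activation set*.

### 2.2 The Specificity Relations P1, P2 and P3

**Definition 2.3 (Three Versions of Poole's Specificity).**
Let $X=(\mathcal A,L)$ and $Y=(\mathcal B,M)$ be arguments.

- $X\lesssim_{\rm P1}Y$ if every $H\subseteq\mathfrak T_{\Pi\cup\Delta}$ that activates $X$, but not $(\mathcal B,L)$, activates $Y$.
- $X\lesssim_{\rm P2}Y$ if every $H\subseteq\mathfrak T_{\Pi\cup\Delta}$ that activates $X$, but not $(\emptyset,L)$, activates $Y$.
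- $X\lesssim_{\rm P3}Y$ if $X\lesssim_{\rm P2}Y$ and, in addition, $M\in\mathfrak T_\Pi$ implies $L\in\mathfrak T_\Pi$.

P1 is Poole's own version, P2 is the standard one, and P3 is due to Wirth and Stolzenburg. From now on, $N$ ranges over P1, P2, P3. We write $X<_NY$ ("properly more specific") if $X\lesssim_NY$ and $Y\not\lesssim_NX$.

A set that does not activate $(\mathcal B,L)$ cannot activate $(\emptyset,L)$. Hence ${\lesssim_{\rm P3}}\subseteq{\lesssim_{\rm P2}}\subseteq{\lesssim_{\rm P1}}$, and we get:

**Corollary 2.4.** *If $X\lesssim_{\rm P3}Y$ and $Y\not\lesssim_{\rm P1}X$, then $X<_NY$ for every $N$.*

## 3 Toward a Simple Counterexample

The relation $\lesssim_{\rm P2}$ would be an inclusion between families of sets, and thus transitive, if it did not exempt the sets that activate $(\emptyset,L)$. To break transitivity, we need a set that counts in the first comparison and is exempt in the second. This mechanism is Wirth and Stolzenburg's. They obtain the exemption from a general rule.

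No general rule is needed if the first argument *passes through the conclusion of the second*. Consider the fact $\mathsf{emu}$ and the chains of defeasible rules

$$\mathsf{flies}\leftarrow\mathsf{bird}\leftarrow\mathsf{emu},\qquad \mathsf{bird}\leftarrow\mathsf{emu},\qquad \neg\mathsf{flies}\leftarrow\mathsf{emu}.$$

These are the rules of [Wirth & Stolzenburg, 2013, Example 6.2], which goes back to [Poole, 1985], in propositional form. Read as arguments, each chain is $\lesssim_N$ the next one. The first is not $\lesssim_N$ the third, as the set $\{\mathsf{bird}\}$ shows.

These comparisons are not proper, so they say nothing about the transitivity of $<_N$. To make a comparison proper, we give the second argument an intermediate literal that the first does not mention. The conclusion of the third argument can serve as this literal. Doing this all the way round yields our example.

## 4 Non-Transitivity of P1, P2 and P3

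**Example 4.1 (Cyclic Counterexample).**
Let $\mathsf a,\mathsf p_0,\mathsf p_1,\mathsf p_2$ be distinct propositional atoms, and read all indices modulo 3. Set

$$
\begin{aligned}
\Pi^{\rm F}&:=\{\mathsf a\}, & \mathcal A_i&:=\{\,\mathsf p_i\leftarrow\mathsf p_{i+1},\ \ \mathsf p_{i+1}\leftarrow\mathsf a\,\},\\
\Pi^{\rm G}&:=\emptyset, & \Delta&:=\mathcal A_0\cup\mathcal A_1\cup\mathcal A_2 .
\end{aligned}
$$

We have $\mathfrak T_\Pi=\{\mathsf a\}$ and $\mathfrak T_{\Pi\cup\Delta}=\{\mathsf a,\mathsf p_0,\mathsf p_1,\mathsf p_2\}$. We compare the arguments $X_i:=(\mathcal A_i,\mathsf p_i)$:

$$X_0:\ \mathsf p_0\leftarrow\mathsf p_1\leftarrow\mathsf a,\qquad X_1:\ \mathsf p_1\leftarrow\mathsf p_2\leftarrow\mathsf a,\qquad X_2:\ \mathsf p_2\leftarrow\mathsf p_0\leftarrow\mathsf a .$$

**Lemma 4.2.** *In Example 4.1 we have, for every $N$,*

$$X_0<_NX_1<_NX_2<_NX_0 .$$

**Proof of Lemma 4.2.** By Corollary 2.4, the following two comparisons suffice.

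(1) $X_i\lesssim_{\rm P3}X_{i+1}$. Let $H$ activate $X_i$, but not $(\emptyset,\mathsf p_i)$. Then $H$ contains the condition of a rule of $\mathcal A_i$, that is, $\mathsf a$ or $\mathsf p_{i+1}$. The former starts the chain of $X_{i+1}$, and the latter is its conclusion. So $H$ activates $X_{i+1}$. The additional requirement of P3 holds because $\mathsf p_{i+1}\notin\mathfrak T_\Pi$.

(2) $X_{i+1}\not\lesssim_{\rm P1}X_i$. The set $\{\mathsf p_{i+2}\}$ activates $X_{i+1}$. No rule of $\mathcal A_i$ applies to it, so it activates neither $(\mathcal A_i,\mathsf p_{i+1})$ nor $(\mathcal A_i,\mathsf p_i)$.

**Q.e.d. (Lemma 4.2)**

**Theorem 4.3 ([Wirth & Stolzenburg, 2013, Theorem 5.10]).**
*For some specification with non-contradictory $\Pi^{\rm F}\cup\Pi^{\rm G}\cup\Delta$, all six relations*

$$\lesssim_{\rm P1},\quad\lesssim_{\rm P2},\quad\lesssim_{\rm P3},\quad<_{\rm P1},\quad<_{\rm P2},\quad<_{\rm P3}$$

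*fail to be transitive, even when restricted to minimal arguments.*

**Proof of Theorem 4.3.** Example 4.1 contains no negation, so it is non-contradictory. Each $X_i$ needs both of its rules, so it is minimal. Lemma 4.2 gives $X_0<_NX_1<_NX_2$. It also gives $X_2<_NX_0$, and hence $X_0\not\lesssim_NX_2$. Thus neither $\lesssim_N$ nor $<_N$ is transitive.

**Q.e.d. (Theorem 4.3)**

The cycle has a consequence that mere non-transitivity does not have:

**Corollary 4.4.** *In Example 4.1, no irreflexive transitive relation contains $<_N$.*

## 5 Size Considerations

### 5.1 Fewer Rules, and No Recursion

The rules of Example 4.1 are recursive when taken together, although no single argument is. This serves only the symmetry. At the price of a few more checks, Theorem 4.3 follows from four of the six rules, and these four are not recursive.

**Example 5.1 (Variation of Example 4.1).**
Reduce $\Delta$ to $\mathcal A_1\cup\mathcal A_2$. This leaves $\mathfrak T_\Pi$ and $\mathfrak T_{\Pi\cup\Delta}$ unchanged, so we still have $X_1<_NX_2$. Let $Y$ be the minimal argument $(\{\mathsf p_0\leftarrow\mathsf a\},\mathsf p_0)$.

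- We have $Y\lesssim_{\rm P3}X_1$, because a set that activates $Y$ and lacks $\mathsf p_0$ contains $\mathsf a$.
- We have $X_1\not\lesssim_{\rm P1}Y$, because $\{\mathsf p_2\}$ activates $X_1$ and the rule of $Y$ does not apply to it.
- We have $X_2\lesssim_{\rm P3}Y$, because a set that activates $X_2$ and lacks $\mathsf p_2$ contains $\mathsf a$ or $\mathsf p_0$.

So $Y<_NX_1<_NX_2\lesssim_NY$. Transitivity of $<_N$ fails on $Y,X_1,X_2$, and transitivity of $\lesssim_N$ fails on $X_1,X_2,Y$.

The three counterexamples compare as follows.

| | Wirth & Stolzenburg [2013, Example 5.8] | Example 4.1 | Example 5.1 |
|---|---|---|---|
| atoms | 7 | 4 | 4 |
| facts | 3 | 1 | 1 |
| general rules | 1 | 0 | 0 |
| defeasible rules | 4 | 6 | 4 |
| literals in the longest condition | 3 | 1 | 1 |
| literal occurrences in total | 16 | 13 | 9 |
| comparisons checked | 5 | 2 | 5 |

### 5.2 Four Literals Are Required

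The next theorem shows that every specification establishing Theorem 4.3 has at least four derivable literals, whatever the form of its rules.

**Theorem 5.2.** *If $\mathfrak T_{\Pi\cup\Delta}$ has at most three elements, then $<_{\rm P3}$ is transitive on minimal arguments.*

**Proof of Theorem 5.2.** We drop the index P3. Let $X<Y<Z$ be minimal arguments with conclusions $x,y,z$. We have to show $X\lesssim Z$ and $Z\not\lesssim X$.

A minimal argument with its conclusion in $\mathfrak T_\Pi$ has no rules, and is therefore $\lesssim$ every argument. Hence $y,z\notin\mathfrak T_\Pi$. If $x\in\mathfrak T_\Pi$, then $X\lesssim Z$, and the additional requirement of P3 gives $Z\not\lesssim X$. So assume $x\notin\mathfrak T_\Pi$. The additional requirement then holds for all pairs among $X,Y,Z$.

Replacing $H\subseteq\mathfrak T_{\Pi\cup\Delta}$ with $\mathfrak T_{H\cup\Pi^{\rm G}}\subseteq\mathfrak T_{\Pi\cup\Delta}$ does not change what it activates. We may thus consider only sets with $H=\mathfrak T_{H\cup\Pi^{\rm G}}$. Such a set activates $(\emptyset,L)$ exactly if it contains $L$.

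*Case $y=z$.* Every set that activates $Y$ activates $Z$, either because it contains $z$ or by $Y\lesssim Z$. So $X\lesssim Y$ gives $X\lesssim Z$. Moreover, a set witnessing $Y\not\lesssim X$ also witnesses $Z\not\lesssim X$.

*Case $y\ne z$.* Let $H$ witness $Z\not\lesssim Y$: it activates $Z$, lacks $z$, and does not activate $Y$. Then $H$ lacks $y$. It also lacks an element of $\mathfrak T_\Pi$, because $\mathfrak T_\Pi$ activates every argument. These are three distinct derivable literals, so $H=\emptyset$.

Thus every set activates $Z$, and $X\lesssim Z$. If $H$ activated $X$, it would activate $Y$ by $X\lesssim Y$. So $H$ also witnesses $Z\not\lesssim X$.

**Q.e.d. (Theorem 5.2)**

## 6 Relation to the Specificity Ordering CP

Wirth and Stolzenburg replace Poole's relation with a relation $\lesssim_{\rm CP}$ and prove two theorems about it. For completeness, we prove these as well. Here we only condense their reasoning and claim no new idea.

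**Definition 6.1 (Activation Set, $\lesssim_{\rm CP}$).**
$H$ is an *activation set* for $(\mathcal A,L)$ if $L\in\mathfrak T_{\mathfrak L\cup\Pi}$ for $\mathfrak L:=\mathfrak T_{H\cup\mathcal A\cup\Pi^{\rm G}}$.

For arguments $X=(\mathcal A,L)$ and $Y=(\mathcal B,M)$, we have $X\lesssim_{\rm CP}Y$ if $L\in\mathfrak T_\Pi$, or if $M\notin\mathfrak T_\Pi$ and every activation set $H\subseteq\mathfrak T_\Pi$ for $X$ is one for $Y$.

**Theorem 6.2 (Wirth & Stolzenburg).** *$\lesssim_{\rm CP}$ is reflexive and transitive on arguments.*

**Proof of Theorem 6.2.** Let $\rho(X)$ be empty if the conclusion of $X$ is in $\mathfrak T_\Pi$. Otherwise, let it be the family of all activation sets $H\subseteq\mathfrak T_\Pi$ for $X$. This family contains $\mathfrak T_\Pi$ and so is non-empty. Hence $X\lesssim_{\rm CP}Y$ says exactly $\rho(X)\subseteq\rho(Y)$.

**Q.e.d. (Theorem 6.2)**

**Theorem 6.3 (Wirth & Stolzenburg).**
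*Split $\Pi$ into $\Pi^{<2}$ and $\Pi^{\ge2}$ by the number of literals in the condition, and put $S:=\mathfrak T_{\Pi^{<2}}$. Each of the following implies ${\lesssim_{\rm P3}}\subseteq{\lesssim_{\rm CP}}$.*

1. *$\mathfrak T_{\mathfrak L\cup\Pi}\subseteq\mathfrak L\cup\mathfrak T_\Pi$ whenever $\mathfrak L=\mathfrak T_{H\cup\mathcal A\cup\Pi^{\rm G}}$ for some $H\subseteq\mathfrak T_\Pi$ and some set $\mathcal A$ of ground instances of rules from $\Delta$.*
2. *Every instance of a rule from $\Pi^{\ge2}$ with some condition literal in $S$ has its conclusion in $S$.*
3. *No instance of a rule from $\Pi^{\ge2}$ has a condition literal in $\mathfrak T_\Pi$.*
4. *$\Pi^{\ge2}=\emptyset$.*

**Proof of Theorem 6.3.** Item 4 implies item 3, and item 3 implies item 2 because $S\subseteq\mathfrak T_\Pi$.

Assume item 2, and let $\mathfrak L$ be as in item 1. Take an instance of a rule from $\Pi$ whose condition lies in $\mathfrak L\cup S$. If the condition is empty or meets $S$, then the conclusion is in $S$, by the definition of $S$ or by item 2. Otherwise, the rule is from $\Pi^{\rm G}$ and the condition lies in $\mathfrak L$, so the conclusion is in $\mathfrak L$. As theories are closed under instantiation, we get $\mathfrak T_{\mathfrak L\cup\Pi}\subseteq\mathfrak L\cup S$, and hence item 1.

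Finally, assume item 1 and $(\mathcal A,L)\lesssim_{\rm P3}(\mathcal B,M)$. We may assume $L\notin\mathfrak T_\Pi$, and then $M\notin\mathfrak T_\Pi$. Let $H\subseteq\mathfrak T_\Pi$ be an activation set for $(\mathcal A,L)$. By item 1, $H$ activates $(\mathcal A,L)$. It does not activate $(\emptyset,L)$, because $\mathfrak T_{H\cup\Pi^{\rm G}}\subseteq\mathfrak T_\Pi$. So $H$ activates $(\mathcal B,M)$, and is a fortiori an activation set for it.

**Q.e.d. (Theorem 6.3)**

In Example 4.1 we have $\rho(X_i)=\{\{\mathsf a\}\}$ for all $i$. Thus CP treats the three arguments of the cycle as equivalently specific.

## 7 Conclusion

The non-transitivity of Poole's specificity depends neither on general rules nor on conjunctions. Three rotations of one chain establish it for all six relations, with the least possible number of derivable literals.

The cycle also bears on the transitive closure of $\lesssim_{\rm P3}$, which Wirth and Stolzenburg [2013, §8] discuss as a possible remedy. By Corollary 4.4, neither this closure nor any other quasi-ordering can keep all the proper preferences of Example 4.1 proper.
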